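# Depth Enables Robust Long-Term Memory: Tight Bounds for Recurrent Arithmetic Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

The Start-End separation rank measures how strongly a recurrent network can couple the two halves of its input. Levine, Sharir, Ziv and Shashua proved that a second layer makes this rank grow with the sequence length in Recurrent Arithmetic Circuits (RACs). Their bound is polynomial over a fixed alphabet, does not improve with further layers, and concerns only exact representation. We determine the memory capacity of RACs at every depth, in a form that survives approximation and thresholding.

Over a fixed alphabet, the largest logarithm of the separation rank at depth $L\ge3$, width $R$ and sequence length $T$ is
$$\Theta(\min\{T,\ RL^2\log T\}).$$
At depth two it is $\Theta(R\log(1+T/R))$. These estimates are uniform in $L$, $R$ and $T$, once $R$ and $T$ exceed an absolute constant. They are attained by almost all weights. We prove the same estimates for the largest entanglement entropy and for the largest logarithm of the sign-rank. In particular, $O(\sqrt{T/\log T})$ parameters suffice to compute a function whose values cannot be approximated, and whose signs cannot be reproduced, by any shallow RAC of width $2^{o(T)}$. This number of parameters is optimal.

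# 1 Introduction

Stacking recurrent layers is a standard way to improve performance on tasks with distant temporal dependencies. To explain this, Levine, Sharir, Ziv and Shashua [7], in work extended in Ziv's thesis [12], studied recurrent networks that merge state and input by multiplication. Consider such a network with $R$ channels, an $M$-dimensional input encoding and sequence length $T=2n$. Their main theorem states that, for almost all weights, the Start-End separation rank equals $\min\{R,M^n\}$ at depth one and is at least
$$\binom{\min\{M,R\}+n-1}{n}\tag{1}$$
at depth two. They also conjectured a bound that grows with depth.

Subsequently, Levine, Sharir, Cohen and Shashua [6] used (1) to argue that deep RACs support entanglement of order $\log n$. Lizaire, Rizvi-Martel, Dupuis and Rabusseau [8] proved strict depth hierarchies for linear and bilinear recurrent networks, the latter through polynomial degree.

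Over a binary alphabet, (1) equals $n+1$ however wide the network is. Moreover, a function of high separation rank may be very close to a separable one, and its sign may be constant. A rank bound alone therefore allows a small shallow network to make the same predictions. This raises the question: *how much long-term memory does depth provide, and how much of it survives when the output only has to be approximately right, or to have the right sign?* We show that both parts have the same answer up to constant factors. From depth three onward, each channel contributes on average order $L\log T$ bits, until the information in the input is exhausted.

The rest of this section gives the background. Section 2 defines the robust measures, states the results and sketches the proofs. Appendices A and B contain the constructions and complete the proofs, and Appendix C proves two technical lemmas. Throughout, $T=2n$ and $\log$ is to base two.

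## 1.1 Recurrent Arithmetic Circuits

Let $\mathbf f:\mathcal X\to\mathbb R^M$ be an encoding with $M\ge2$ linearly independent components. An RAC of depth $L$ and width $R$ computes
$$\mathbf h^{t,l}=\big(W^{\mathrm H,l}\mathbf h^{t-1,l}\big)\odot\big(W^{\mathrm I,l}\mathbf h^{t,l-1}\big),\qquad \mathbf h^{t,0}=\mathbf f(\mathbf x^t),\qquad y_\Theta=\langle\mathbf w,\mathbf h^{T,L}\rangle .\tag{2}$$
Here $\mathbf h^{t,l}\in\mathbb R^R$ for $l\in[L]$, and $\odot$ is the entrywise product. The output is a class score or a difference of two scores. The parameters $\Theta$ consist of all weights and initial states. They are real, and the weights are shared across time.

## 1.2 Separation Rank and Grid Tensors

The *Start-End separation rank* $\operatorname{sep}(y)$ is the least number of terms in a decomposition
$$y=\sum_\nu g_\nu(\mathbf x^1,\dots,\mathbf x^n)\,g'_\nu(\mathbf x^{n+1},\dots,\mathbf x^T).$$

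Following [12], fix $M$ template inputs whose encodings form a basis of $\mathbb R^M$, and call them *letters*. Let $A_\Theta$ be the $M^n\times M^n$ matrix of values of $y_\Theta$ on words of length $T$, with rows indexed by the first half and columns by the second. Restricting a decomposition to this grid gives $\operatorname{sep}(y_\Theta)\ge\operatorname{rank}A_\Theta$, with equality when $|\mathcal X|=M$.

A change of basis can be absorbed into $W^{\mathrm I,1}$. When studying $A_\Theta$, we may therefore assume that the letters are encoded by standard basis vectors.

# 2 Theoretical Analysis

## 2.1 Robust Measures of Long-Term Memory

For a nonzero matrix $A$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, write $\|A\|_p=(\sum_i\sigma_i^p)^{1/p}$. Its *effective rank* is
$$\operatorname{er}(A)=\|A\|_2^4\big/\|A\|_4^4 .$$
The number $\log\operatorname{er}(A)$ is the Rényi-2 entanglement entropy between Start and End. The von Neumann entropy lies between it and $\log\operatorname{rank}A$. By the Eckart–Young theorem and Cauchy–Schwarz, every matrix $B$ of rank at most $r$ satisfies
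$$\|A-B\|_2^2\ \ge\ \sum_{i>r}\sigma_i^2\ \ge\ \Big(1-\sqrt{r/\operatorname{er}(A)}\Big)\|A\|_2^2 .\tag{3}$$
Thus, on uniformly random words, a model of rank much smaller than $\operatorname{er}(A)$ has almost the same squared error as the zero function.

The *sign-rank* $\operatorname{sr}(A)$ of a real matrix is the least rank of a real matrix $B$ with $A_{ij}B_{ij}>0$ whenever $A_{ij}\ne0$. It bounds from below the rank of any model that makes the same binary decisions. Both measures are at most $\operatorname{rank}A$, and neither changes when zero rows or columns are inserted.

As in [12], one assignment of weights suffices for a lower bound.

**Claim 1.** *Suppose $A_{\Theta_0}\ne0$. Then $\operatorname{rank}A_\Theta\ge\operatorname{rank}A_{\Theta_0}$ for Lebesgue-almost every $\Theta$. In a neighborhood of $\Theta_0$, we have $\operatorname{sr}(A_\Theta)\ge\operatorname{sr}(A_{\Theta_0})$ and $\operatorname{er}(A_\Theta)\ge\frac12\operatorname{er}(A_{\Theta_0})$.*

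*Proof.* A minor that is nonzero at $\Theta_0$ is a nonzero polynomial in $\Theta$, so it vanishes only on a null set. Near $\Theta_0$, nonzero entries keep their signs and $\operatorname{er}$ is continuous. ∎

Upper bounds follow by counting monomials. The degrees $D_j$ below also appear, as repetition counts in a tensor network, in [12, Appendix A].

**Claim 2.** *Put $D_j=\binom{n+j-1}{j}$. For every encoding and every $\Theta$,*
$$\operatorname{sep}(y_\Theta)\le\prod_{j=0}^{L-1}\binom{D_j+R-1}{R-1}\le R\,(n+1)^{(R-1)L(L-1)/2}.$$

*Proof.* Regard the states at time $n$ as variables. By (2), $\mathbf h^{n+t,l+j}$ is homogeneous in $\mathbf h^{n,l}$ of some degree $d(t,j)$. We have $d(t,0)=1$, and for $j\ge1$,
$$d(0,j)=0,\qquad d(t,j)=d(t-1,j)+d(t,j-1).$$
Hence $d(n,j)=D_j$. The output is therefore a combination of monomials of degree $D_j$ in $\mathbf h^{n,L-j}$ for each $j$. The monomials depend only on Start, and their coefficients only on End. This gives the first inequality. The factor $j=0$ equals $R$, and each other factor is at most $(D_j+1)^{R-1}\le(n+1)^{j(R-1)}$. ∎

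## 2.2 The Long-Term Memory of Networks of Every Depth

Define
$$\Phi=\begin{cases}R\log(1+n/R),&L=2,\\[2pt] \min\{n,\ RL^2\log n\},&L\ge3.\end{cases}$$

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds for all $L\ge2$, all $R,n\ge C$, and every encoding with $M\ge2$ linearly independent components.*

1. *For almost every $\Theta$, $\ \operatorname{sep}(y_\Theta)\ge\operatorname{rank}A_\Theta\ge2^{c\Phi}$.*
2. *On a nonempty open set of parameters, both $\operatorname{er}(A_\Theta)\ge2^{c\Phi}$ and $\operatorname{sr}(A_\Theta)\ge2^{c\Phi}$.*
3. *For every $\Theta$, $\ \operatorname{rank}A_\Theta\le M^{C\Phi}$. If $\Phi<n$, then moreover $\operatorname{sep}(y_\Theta)\le2^{C\Phi}$.*

A shallow RAC has separation rank at most its width. By (3), a shallow RAC of width $2^{c\Phi/2}$ has relative squared error at least $1-2^{-c\Phi/4}$ against any network in part 2. It also fails to reproduce that network's signs.

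The theorem determines the trade-off between width and depth. Over a fixed alphabet, entropy $\Omega(n)$ requires width $\Omega(n)$ at depth two, whereas width $O(n/\log n)$ suffices at depth three. Constant width suffices at depth $O(\sqrt{n/\log n})$. The last choice uses the fewest parameters possible, up to a constant factor. Indeed, the number of parameters is at least $R^2L\ge\sqrt{RL^2}$, and Claim 2 forces $RL^2=\Omega(n/\log n)$. For comparison, when $M=2$, the bound (1) gives $\log(n+1)$ bits, and the bound conjectured in [12] gives $O(L\log n)$ bits.

Part 2 cannot hold almost everywhere. If all parameters equal one in the standard basis encoding, then $A_\Theta$ is a positive constant matrix. Nearby, the sign-rank is one and the effective rank is close to one.

Our constants are not optimized, and the threshold $C$ is large. For exact rank at depth two with $M\ge R$, the bound (1) can exceed the bound in part 1. On the other hand, Claim 4 below needs only $R\ge8$. It already gives the order $\Phi$ when $L=2$, when $RL^2\le n^{0.9}$, and when $RL^2\ge n$.

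*Proof sketch of Theorem 1.* We store a number $v$ as $e^v$, so that the network's multiplications become additions.

The first construction computes a phase that is a sum of interactions between pairs of letters. As a function of the time lag, the interaction is a polynomial of degree $L-2$ on each of $\Theta(R)$ residue classes. For random coefficients, the mean of $1/\operatorname{er}$ is the probability that certain polynomials have a zero of high order. Bounding this probability gives order $RL^2\log(1+n/(RL^2))$ bits.

The second construction recovers the full factor $\log n$. The input spells out a run of a fixed program, and a quadratic penalty suppresses incorrect runs. Passing a number up one layer $q$ times multiplies it by $q$. Horner's rule then lets Start load $\Theta(RL)$ numbers, each with $\Theta(L)$ digits in base $q\approx\sqrt n$. End takes their inner product with numbers of its own. The result is a Fourier matrix, whose singular values are all equal.

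In both cases a spectral bound on sign-rank finishes the argument. The full proof is completed in Appendix B.3.

## 2.3 Sharp Bounds for Short and Long Sequences

At the two ends of the range of sequence lengths, we also control the leading constant.

**Theorem 2.** *Let $L\ge2$ and $M\ge2$.*

1. *If $R\ge7M$ and $RL^2\ge2000Mn$, then $\operatorname{rank}A_\Theta=M^n$ for almost every $\Theta$, and $\operatorname{er}(A_\Theta)\ge M^n/8$ for some $\Theta$.*
2. *There is a constant $C_L$, depending only on $L$, such that for every fixed $R>C_L$, as $n\to\infty$,*
$$(R-C_L)\binom L2\log n-O(1)\ \le\ \sup_\Theta\log\operatorname{er}(A_\Theta)\ \le\ (R-1)\binom L2\log n+O(1).$$

By part 1, on binary inputs, width $14$ and depth $O(\sqrt n)$ give the largest separation rank that any function can have. They also give entropy within three bits of the maximum. By part 2, the monomial count of Claim 2 captures the leading term of the entropy of wide networks. The two parts are proved in Appendices A.3 and B.4.

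# 3 Conclusion

Over a fixed alphabet, separation rank, effective rank and sign-rank assign RACs the same memory capacity, up to constant factors. From depth three until saturation, this capacity is linear in width and quadratic in depth, while the number of parameters is quadratic in width and linear in depth. This agrees qualitatively with the experiments in [12], where deeper networks memorized more bits at a fixed parameter budget.

Our results concern representation. The constructed weights depend on $T$ and may require high precision, and we do not claim that training finds them. For growing alphabets, a factor of at most $\log M$ remains between the exponents in Theorem 1 when $\Phi\ge n$.

# Appendix A: Pairwise Phases in Recurrent Arithmetic Circuits

Both appendices use complex-valued *units*. A unit in layer $l$ at time $t$ is a product $\alpha\beta$, where $\alpha=\alpha_1+\mathrm i\alpha_2$ is a real-linear function of $\mathbf h^{t-1,l}$ and $\beta=\beta_1+\mathrm i\beta_2$ is a real-linear function of $\mathbf h^{t,l-1}$. By the classical three-multiplication identity, the unit and its conjugate are linear in the three real channels
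$$\alpha_1\beta_1,\qquad\alpha_2\beta_2,\qquad(\alpha_1+\alpha_2)(\beta_1+\beta_2).$$
Its initial value can be chosen freely. The network can output $\operatorname{Re}(e^{\mathrm i\varphi}u)$ for any real $\varphi$ and any sum $u$ of top-layer units.

Unused channels are set to zero. Unused letters are mapped to zero by $W^{\mathrm I,1}$, which only inserts zero rows and columns into $A_\Theta$. Square brackets around a statement denote its indicator.

## A.1 The Construction

Let $2\le\mu\le M$, and let $\rho$ be a power of two. For $\alpha\in[\mu]$ and $\sigma\in[\mu-1]$, choose real numbers $\theta_{\alpha,\sigma,i,j}$ and define
$$J_{\alpha,\sigma}(a\rho+j)=(-1)^a\sum_{i=0}^{L-2}\binom ai\theta_{\alpha,\sigma,i,j}\qquad(a\ge0,\ 0\le j<\rho).\tag{4}$$
Put $J_{\alpha,\mu}=0$. For $x\in[\mu]^T$, let
$$P(x)=\sum_{s<t}J_{x_s,x_t}(t-s-1),$$
and let $Y$ be the Start-End matrix of $e^{\mathrm iP}$.

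**Claim 3.** *For every $\varphi$, an RAC of depth $L\ge2$ and width $3(\mu-1)(\rho+1)+\mu$ computes $\operatorname{Re}(e^{\mathrm i\varphi}Y)$.*

*Proof.* In each layer below $L$, use $\mu$ real channels for the indicators $[x_t=\alpha]$. Each is the corresponding channel of the layer below, multiplied by the sum of these $\mu$ channels at time $t-1$. That sum is initialized to one and remains one. Every function of $x_t$ is then a linear function of each such layer.

Fix $\sigma<\mu$ and write $\theta_{l,j}(\alpha)=\theta_{\alpha,\sigma,L-1-l,j}$. Put $g_{0,0}=0$. For $1\le l\le L-1$ define phases, initially zero, by
$$\begin{aligned}
g_{l,j}(t)&=g_{l,j+1}(t-1)+\theta_{l,j}(x_t)\qquad(0\le j<\rho-1),\\
g_{l,\rho-1}(t)&=-g_{l,0}(t-1)+o_{l-1}(t),\\
o_{l-1}(t)&=-g_{l-1,0}(t-1)+\theta_{l,\rho-1}(x_t).
\end{aligned}$$
Each $e^{\mathrm ig_{l,j}}$ is a unit of layer $l$, as is $e^{\mathrm io_l}$ for $1\le l\le L-2$. The quantity $e^{\mathrm io_0}$ is linear in the input. Unrolling, and omitting terms with nonpositive time, gives
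$$g_{l,0}(t)=-g_{l,0}(t-\rho)-g_{l-1,0}(t-\rho)+\sum_{j=0}^{\rho-1}\theta_{l,j}(x_{t-j}).$$
By Pascal's rule, $\theta_{l-i,j}(x_{t-a\rho-j})$ has coefficient $(-1)^a\binom ai$ in $g_{l,0}(t)$. Hence $g_{L-1,0}(t)=\sum_{s\le t}J_{x_s,\sigma}(t-s)$.

Add to layer $L-1$ the unit $r_\sigma(t)=e^{\mathrm ig_{L-1,0}(t-1)}[x_t=\sigma]$. Each $\sigma<\mu$ now uses $\rho+1$ units per layer. In layer $L$, set $u(0)=1$ and
$$u(t)=u(t-1)\Big([x_t=\mu]+\sum_{\sigma<\mu}r_\sigma(t)\Big).$$
Then $u(T)=e^{\mathrm iP(x)}$. ∎

For $\mu=2$, these functions are amplitudes of weighted graph states with translation-invariant interactions, as studied in [2]. Averaging $1/\operatorname{er}$ over random phases, as we do next, is a standard method in quantum information; see [9, 11].

## A.2 Lower Bound on the Effective Rank

Let $\xi,\xi'$ be uniform Start words and $\eta,\eta'$ uniform End words over $[\mu]$, all independent. Expanding $\operatorname{tr}((YY^*)^2)$ gives $1/\operatorname{er}(Y)=\mathbb E\,e^{\mathrm i\Delta}$, where
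$$\Delta=P(\xi\eta)-P(\xi'\eta)+P(\xi'\eta')-P(\xi\eta').$$
Only interactions between the two halves survive in $\Delta$. Define
$$U_\alpha(z)=\sum_{u=0}^{n-1}\big([\xi_{n-u}=\alpha]-[\xi'_{n-u}=\alpha]\big)z^u,\qquad V_\sigma(z)=\sum_{v=0}^{n-1}\big([\eta_{v+1}=\sigma]-[\eta'_{v+1}=\sigma]\big)z^v .$$
The coefficient of $J_{\alpha,\sigma}(\tau)$ in $\Delta$ is the coefficient of $z^\tau$ in $U_\alpha V_\sigma$. Write $U_\alpha V_\sigma=\sum_{j<\rho}z^jG_j(z^\rho)$. By (4), the coefficient of $\theta_{\alpha,\sigma,i,j}$ in $\Delta$ is the integer $(-1)^iG_j^{(i)}(-1)/i!$.

Put $Q=1+z^\rho$, and choose the $\theta$'s independently and uniformly in $[0,2\pi]$. Then
$$\mathbb E_\theta\frac1{\operatorname{er}(Y)}=\Pr\big(Q^{L-1}\mid U_\alpha V_\sigma\text{ for all }\alpha\le\mu,\ \sigma<\mu\big).$$
Let $\kappa=\lfloor L/2\rfloor$. The cyclotomic polynomial $Q$ is irreducible over $\mathbb Q$, and $2(\kappa-1)<L-1$. The event above therefore forces $Q^\kappa$ to divide every $U_\alpha$, or every $V_\sigma$ with $\sigma<\mu$. The $U$'s and $V$'s have the same distribution, so some $\theta$ satisfies
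$$\operatorname{er}(Y)\ge\frac1{2p},\qquad p=\Pr\big(Q^\kappa\mid V_\sigma\text{ for all }\sigma<\mu\big).\tag{5}$$

The event defining $p$ is an intersection of independent events, one for each residue $j$ modulo $\rho$. Writing $V_{\sigma,v}$ for the coefficients of $V_\sigma$, the $j$th event says that each vector $((-1)^aV_{\sigma,a\rho+j})_a$ is orthogonal to all polynomials in $a$ of degree below $\kappa$.

Call a set $D$ of integers *$\kappa$-free* if no nonzero $\{-1,0,1\}$-vector supported on $D$ has this orthogonality property. This notion is invariant under translation. Suppose the indices $a$ of a residue class contain a $\kappa$-free set $D$. Given $\eta'$ and the letters of $\eta$ outside $D$, at most one assignment on $D$ satisfies the event for that class. Otherwise, subtracting two solutions would give a forbidden vector for some $\sigma<\mu$. The class therefore contributes a factor of at most $\mu^{-|D|}$ to $p$.

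**Claim 4.** *Let $\psi(x)=x\log(1+n/x)$. There is an absolute constant $c_0>0$ such that, for all $L\ge2$, $R\ge8$ and $n\ge1$, some $\Theta$ satisfies*
$$\min\{\operatorname{er}(A_\Theta),\operatorname{sr}(A_\Theta)\}\ge\tfrac18\,2^{c_0\psi(RL^2)}.$$

*Proof.* Take $\mu=2$, and let $\rho$ be the largest power of two with $\rho\le n$ and $3\rho+5\le R$. Then $\rho\ge\min\{n/2,R/11\}$, and each residue class has $m\ge n/(2\rho)$ elements.

If $L\ge4$, apply Lemma 2 of Appendix C with $\nu=\lfloor L/4\rfloor\ge L/7$. Since $2\nu\le\kappa$,
$$\log(1/p)\ge\frac{\rho\nu^2}4\ln\Big(1+\frac n{\rho\nu^2}\Big)=\frac{\ln2}4\,\psi(\rho\nu^2).$$
If $L\in\{2,3\}$, each class requires a signed sum of $m$ independent bits to take a prescribed value. This has probability at most $2^{-m}\binom m{\lfloor m/2\rfloor}\le(m+1)^{-1/2}$. Hence $\log(1/p)\ge\psi(2\rho)/4$.

The function $\psi$ is increasing and satisfies $\psi(ax)\ge a\psi(x)$ for $0<a\le1$. Also $\psi(n)=n$ and $\psi\le n/\ln2$. In both cases it follows that $\log(1/p)=\Omega(\psi(RL^2))$. Now combine (5), Claim 3 and Lemma 1 of Appendix C. ∎

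## A.3 Deferred Proof of Theorem 2(1)

Take $\mu=M$, and let $\rho$ be the largest power of two with $3(M-1)(\rho+1)+M\le R$. It exists because $R\ge7M$. Maximality gives $R\le10M\rho$, so $\rho L^2\ge200n$.

If $\rho\ge n$, each residue class has at most one element and is $\kappa$-free. Otherwise $L\ge15$, and each class has at most $2n/\rho\le L^2/100\le\lfloor L/4\rfloor^2/2$ elements. It is then $\kappa$-free by Lemma 2. In either case,
$$\eta\ne\eta'\quad\Longrightarrow\quad Q^\kappa\nmid V_\sigma\text{ for some }\sigma<M.\tag{6}$$
Thus $p=M^{-n}$, and (5), Claim 3 and Lemma 1 give $\operatorname{er}(A_\Theta)\ge M^n/8$.

For full rank, we isolate one term of the determinant, as in [12, Lemma 1]. For small $\delta>0$, put
$$J(\tau)=\sum_{i=0}^{\kappa-1}\delta^i\,\frac{\partial^{2i}}{\partial\omega^{2i}}\cos\big((\tau-n+1)\omega\big)\Big|_{\omega=\pi/\rho}.$$
At $\tau=a\rho+j$, this is $(-1)^a$ times a polynomial in $a$ of degree at most $2\kappa-2\le L-2$. So for any real $\zeta$, the choice $J_{\alpha,\sigma}=\zeta[\alpha=\sigma]J$ for $\sigma<M$ has the form (4). Up to nonzero row and column factors, $Y$ then has entries $e^{\mathrm i\zeta B(\xi,\eta)}$, where
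$$B(\xi,\eta)=\sum_{\sigma<M}\ \sum_{s,s'\in[n]}[\xi_s=\sigma][\eta_{s'}=\sigma]\,J(n-1+s'-s).$$
The function $B$ is symmetric. With $H(\omega)=\sum_{\sigma<M}|V_\sigma(e^{\mathrm i\omega})|^2$,
$$B(\eta,\eta)+B(\eta',\eta')-2B(\eta,\eta')=\sum_{i<\kappa}\delta^iH^{(2i)}(\pi/\rho).$$

Let $\eta\ne\eta'$. Since $Q$ is the minimal polynomial of $e^{\mathrm i\pi/\rho}$, (6) shows that the first nonzero Taylor coefficient of $H$ at $\pi/\rho$ is positive and has even order below $2\kappa$. For sufficiently small $\delta$, the last display is therefore positive for all $\eta\ne\eta'$. Summing these inequalities shows that the identity is the unique permutation $\chi$ maximizing $\sum_\eta B(\eta,\chi(\eta))$.

Consequently the entire function $z\mapsto\det(e^{zB(\xi,\eta)})_{\xi,\eta}$ is nonzero for large real $z$. It cannot vanish on the whole imaginary axis, so $\det Y\ne0$ for some $\zeta$. The trigonometric polynomial $\det(e^{\mathrm i\varphi}Y+e^{-\mathrm i\varphi}\overline Y)$ has leading coefficient $\det Y$. Hence $\operatorname{Re}(e^{\mathrm i\varphi}Y)$ is nonsingular for some $\varphi$, and Claim 1 completes the proof. ∎

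# Appendix B: Register Programs in Recurrent Arithmetic Circuits

This appendix uses only two letters, written $0$ and $1$.

## B.1 Simulating a Register Machine

A *register* has a level in $[L]$ and holds a complex number, initially zero. Level $L$ has a single register, $\mathrm{acc}$. An *instruction* updates all registers simultaneously. Each new value is the sum of a constant, at most one old value from the same level, and at most one old value from the level below. Registers that are not mentioned keep their values. We change $\mathrm{acc}$ only by adding to it.

A *machine* is a directed graph with an entry vertex, an exit vertex, and $E$ edges, each carrying an instruction. Put
$$\lambda=E+1,\qquad m=\lfloor n/\lambda\rfloor,\qquad r_0=n-\lambda m.$$
Give edge $i\in[E]$ the codeword $1^i0^{\lambda-i}$; this is a comma-free code [4]. The *encoding* of a walk of $2m$ edges from entry to exit is $0^{r_0}$, followed by the codewords of its edges, followed by $1^{r_0}$. Each half of this word describes $m$ edges.

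For Appendix B.4 only, each level below $L$ also has a *ring* of real registers $e_1,\dots,e_\rho$, where $\rho>\lambda$. At every input letter, the ring rotates by $e_{i+1}\leftarrow e_i$ and $e_1\leftarrow e_\rho$. An instruction may use $e_\rho$ as a same-level summand. It may also place the value of a real register of that level in $e_1$, instead of $e_\rho$. If there are no rings, put $\rho=0$.

**Claim 5.** *Suppose a machine has at most $w$ registers per level, apart from the rings. For a constant $C_E$ depending only on $E$, an RAC of depth $L$ and width $C_E(w+1)+\rho$ outputs $\operatorname{Re}(e^{\mathrm i\varphi}e^{\mathrm{acc}})$ on every encoding, and zero on all other words.*

*Proof.* The *window* at time $t$ consists of the last $\lambda$ letters, with zeros before time one. Execute the instruction of edge $i$ when the window is its codeword, and the trivial instruction otherwise. On an encoding, this executes exactly the instructions of the walk. Indeed, every window not aligned with a codeword is all zero or contains $01$.

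Add to each level a register that is always zero. Also add, for each register outside the rings, a copy delayed by one letter. Every update now has the form
$$v(t)=\gamma+v'(t-1)+v''(t),$$
where $v'$ is on the level of $v$, $v''$ is on the level below, and $\gamma,v',v''$ are determined by the window. For each window $\omega$, keep the unit
$$u_{\omega,v}(t)=[\text{the window at time }t\text{ is }\omega]\,e^{v(t)}.$$
It satisfies
$$u_{\omega,v}(t)=\Big(e^\gamma\sum_{\omega'}u_{\omega',v'}(t-1)\Big)\,u_{\omega,v''}(t),\tag{7}$$
where $\omega'$ ranges over the two windows that can precede $\omega$. At level one, the last factor is instead the indicator of the last letter of $\omega$.

At level $L$, index the units by the states of a deterministic automaton that remembers the window and, among words of length $T$, accepts exactly the encodings. Its size is bounded in terms of $E$, since $r_0<\lambda$ and the length $T$ already forces $2m$ edges. Equation (7) applies with the sum taken over predecessor states. The output is formed from the units of $\mathrm{acc}$ at accepting states.

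In a ring, treat $e_1$ as an ordinary register. For $0\le j<\lambda$, index the units of $e_{\rho-j}$ by only the last $\lambda-j$ letters. Each is obtained from the preceding cell by multiplying by an indicator of the current letter, which is linear in the layer below. Thus $e_\rho$ is indexed by the full window, as (7) requires. Each remaining cell needs one real channel, since the constant one is also linear in the layer below. ∎

## B.2 Enforcing Loops

A *program* may also use integer counters, initially zero. It is built by concatenation from:

- instructions;
- commands that increment a counter or assign it a nonnegative integer constant;
- loops "repeat $\mathsf c$: $B$", which execute $B$ exactly $\mathsf c$ times while decrementing $\mathsf c$ to zero, where $B$ does not mention $\mathsf c$;
- binary *choices* between two subprograms that differ only in their instructions.

We require each counter to be zero before every assignment to it, and at the end. A run is determined by its choices, and all runs have the same timing. The *size* of a program is the length of its text, with each instruction and each constant counting as one symbol.

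A program defines a machine through its control-flow graph. Each instruction or counter command is one edge. A choice starts with two trivial edges leading to its branches. A loop has an edge that decrements $\mathsf c$ and enters $B$, and an exit edge that assigns $\mathsf c\leftarrow0$. The machine cannot test counters, so it has walks that are not runs.

**Claim 6.** *For every $\ell$ there is a constant $C'_\ell$ with the following property. Let $\Pi_S,\Pi_E$ be programs of size at most $\ell$ on a common set of registers, with at most $w$ per level apart from the rings. Suppose each takes at most $n/C'_\ell$ edges, and $R\ge C'_\ell(w+1)+\rho$. Pad each to exactly $m$ edges and run them in succession. Let $Y$ be the matrix of final values $e^{\mathrm{acc}}$, with rows indexed by the choices of $\Pi_S$ and columns by those of $\Pi_E$. Then, for every $\varphi$, the matrix $\operatorname{Re}(e^{\mathrm i\varphi}Y)$, with zero rows and columns inserted, is a limit of matrices $A_\Theta$.*

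*Proof.* An assignment $\mathsf c\leftarrow a$ followed by an empty loop takes $a+2$ edges, which provides the padding.

Let $K'>0$. For each counter, keep registers holding $2K'\mathsf c$ and $-2K'\mathsf c$ at level $L-1$. On changing $\mathsf c$ to $\mathsf c\pm1$, add $-K'(\pm2\mathsf c+1)$ to $\mathrm{acc}$. On an assignment $\mathsf c\leftarrow a$, add $-K'a^2$. These are valid instructions. Along any walk, the additions telescope to $-K'$ times the sum of the squares of all overwritten and all final counter values.

This sum of squares is zero on a run. Any other walk from entry to exit first deviates from a run at a loop. It either exits with $\mathsf c>0$ or enters with $\mathsf c=0$. In the second case, $\mathsf c$ stays negative until that loop exits. In both cases a nonzero integer is overwritten, so the sum is at least one.

All other contributions to $\mathrm{acc}$ are independent of $K'$. Apply Claim 5 and let $K'\to\infty$. ∎

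Write $B^a$ for $a$ repetitions of $B$. We also use loops "for $i=0,\dots,b-1$" containing $B^{2^i}$. These have size independent of $b$. To implement one, start with $\mathsf c=1$. In each iteration, run "repeat $\mathsf c$: ($B$; increment $\mathsf c'$ twice)" and then "repeat $\mathsf c'$: increment $\mathsf c$". An empty loop clears $\mathsf c$ at the end. The overhead is $O(2^b)$ edges.

## B.3 Deferred Proof of Theorem 1

*Upper bounds.* If $\Phi\ge n$, use $\operatorname{rank}A_\Theta\le M^n$. Suppose $\Phi<n$. For $L\ge3$, Claim 2 gives $\log\operatorname{sep}(y_\Theta)=O(RL^2\log n)=O(\Phi)$. For $L=2$ we have $R<n$, and Claim 2 gives
$$\operatorname{sep}(y_\Theta)\le R\binom{n+R}R\le R\big(e(1+n/R)\big)^R=2^{O(\Phi)}.$$

*Lower bounds.* Since $\Phi\ge\min\{R,n\}$, constant factors can be absorbed by enlarging $C$. By Claim 1, it suffices to find one $\Theta$ for which both robust measures are $2^{\Omega(\Phi)}$. Claim 4 does this when $L=2$, and when $L=3$ and $R<\sqrt n$.

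In the remaining cases, we give programs of absolutely bounded size whose matrix $Y$ has entries of modulus one and satisfies $\operatorname{er}(Y)=2^{\Omega(\Phi)}$. Lemma 1 and Claim 6 then finish the proof, because a small perturbation does not lower the sign-rank and barely changes the effective rank.

Put $b=\lfloor\frac12\log n\rfloor$ and $q=2^b$. Let $\varepsilon>0$ be a sufficiently small absolute constant.

**Depth $L\ge4$.** Let $k,w\ge1$ be integers with $3k+1\le L$. Use only the top $3k+1$ levels, renumbered from one. For $r\in[w]$, level $l$ has data registers $a_{l,r},a'_{l,r}$ if $2\le l\le3k-1$, and a buffer $\beta_{l,r}$ if $1\le l\le3k$. List the buffers in order of level as $\beta_1,\dots,\beta_D$, where $D=3kw$. Define the following operations, applied at all meaningful indices.

| Operation | Effect |
|---|---|
| $\mathsf{In}$ | choose a bit $x$; set $\beta_1\leftarrow x\vartheta$ and $\beta_{i+1}\leftarrow\beta_i$ |
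| $\mathsf{Out}$ | choose a bit $x$; set $\mathrm{acc}\leftarrow\mathrm{acc}+x\beta_D$, $\beta_1\leftarrow0$ and $\beta_{i+1}\leftarrow\beta_i$ |
| $\mathsf{Store}$ | $a_{l,r}\leftarrow a_{l,r}+\beta_{l-1,r}$ |
| $\mathsf{Fetch}$ | $\beta_{l+1,r}\leftarrow\beta_{l+1,r}+a_{l,r}$ |
| $\mathsf{Lift}$ | perform $a'_{l,r}\leftarrow a'_{l,r}+a_{l-1,r}$ exactly $q$ times; then set $a\leftarrow a'$, $a'\leftarrow0$ |

Here $\vartheta=2\pi\mathrm i/q^k$. The operation $\mathsf{Lift}$ moves the data up one level, multiplies it by $q$, and leaves zeros at level two. Let $\mathsf{Clear}$ zero all buffers, and all data outside levels $k+1,\dots,2k$. The programs are
$$\begin{aligned}
\Pi_S&=\big(\mathsf{Lift};\ \text{for }i=0,\dots,b-1:\ (\mathsf{In}^D;\ \mathsf{Store}^{2^i})\big)^k;\ \mathsf{Clear},\\
\Pi_E&=\big(\text{for }i=0,\dots,b-1:\ (\mathsf{Fetch}^{2^i};\ \mathsf{Out}^D);\ \mathsf{Lift}\big)^k .
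\end{aligned}$$

Let the choices be uniformly random. In $\Pi_S$, each $\mathsf{In}^D$ fills the buffers with fresh bits times $\vartheta$. Round $j$ therefore adds $\vartheta\delta^{(j)}_{l,r}$ to $a_{l,r}$, where the digits $\delta^{(j)}_{l,r}$ are independent and uniform in $\{0,\dots,q-1\}$. At the end, for $k<l\le2k$,
$$a_{l,r}=\vartheta X_{l,r},\qquad X_{l,r}=\sum_{j=0}^{k-1}q^j\delta^{(k-j)}_{l-j,r}.$$
No digit occurs twice in these sums. Hence $X$ is uniform in $\{0,\dots,q^k-1\}^{kw}$.

In $\Pi_E$, each $\mathsf{Out}^D$ adds every buffer times a fresh bit to $\mathrm{acc}$, and leaves the buffers empty. A round therefore adds every data register times a fresh uniform digit. After $j<k$ rounds, the value originally in $a_{l,r}$ has become $q^j\vartheta X_{l,r}$ and lies at level $l+j\le3k-1$. The final value of $\mathrm{acc}$ is thus $\vartheta\langle X,Z\rangle$, where $Z$ depends only on the End choices and is uniform on the same set as $X$.

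It follows that $Y$ is the Fourier matrix of $(\mathbb Z/q^k\mathbb Z)^{kw}$, with all rows repeated equally often and all columns repeated equally often. Its nonzero singular values are equal, so
$$\operatorname{er}(Y)=2^{bwk^2}.$$

The programs use $O(w)$ registers per level and $O(kq+bwk^2)$ edges. Put $N=\varepsilon n/b$ and choose
$$k=\min\{\lfloor(L-1)/3\rfloor,\lfloor\sqrt N\rfloor\},\qquad w=\min\{\lfloor\varepsilon R\rfloor,\lfloor N/k^2\rfloor\}.$$
Both are positive when $R$ and $n$ are large. Since $kq\le\sqrt\varepsilon\,n$ and $bwk^2\le\varepsilon n$, Claim 6 applies. If either minimum is attained by its second argument, then $wk^2\ge N/4$. Otherwise $wk^2\ge(\varepsilon R/2)(L/6)^2$. In both cases $bwk^2=\Omega(\Phi)$.

**Depth $L=3$ with $R\ge\sqrt n$.** Put $w=\lfloor\varepsilon\min\{R,n/b\}\rfloor$ and $\vartheta=2\pi\mathrm i/q$. Level one has registers $a_1,\dots,a_w,g_1,\dots,g_b$, and level two has $w$ buffers. Let $\mathsf{Load}$ choose a bit $x$ and set
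$$g_1\leftarrow x\vartheta,\qquad g_{i+1}\leftarrow g_i+2^ix\vartheta .$$
After $\mathsf{Load}^b$, the register $g_b$ holds $\vartheta$ times a fresh uniform digit. Let $\mathsf{Push}$ set $a_1\leftarrow g_b$ and $a_{r+1}\leftarrow a_r$. With $\mathsf{Fetch}$ and $\mathsf{Out}$ as before, take
$$\Pi_S=(\mathsf{Load}^b;\ \mathsf{Push})^w,\qquad\Pi_E=\text{for }i=0,\dots,b-1:\ (\mathsf{Fetch}^{2^i};\ \mathsf{Out}^w).$$
The same argument gives the Fourier matrix of $(\mathbb Z/q\mathbb Z)^w$, so $\operatorname{er}(Y)=2^{bw}=2^{\Omega(\Phi)}$. There are $O(w+b)$ registers per level and $O(q+bw)$ edges. Since $b\le\varepsilon R$ for large $n$, Claim 6 applies. ∎

## B.4 Deferred Proof of Theorem 2(2)

The upper bound is Claim 2. For the lower bound, we use rings and real constants to approximate a permutation matrix.

Let $q=2^b$ and $K>0$. For a sequence $B$ of instructions, let $\mathsf{Digit}(B)$ choose, for each $i=0,\dots,b-1$, between $B^{2^i}$ and the same loop with trivial instructions. Its choice sequences correspond bijectively to executing $B$ exactly $0,1,\dots,q-1$ times.

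Each level $l<L$ has a ring and a register $v_l$. Level $L-1$ also has registers $s_0,\dots,s_{L-2}$. Define the instruction
$$\mathsf{Sq}_j:\qquad\mathrm{acc}\leftarrow\mathrm{acc}+s_j-Kq^{2j},\qquad s_i\leftarrow s_i-2Kq^{i+j}\quad\text{for all }i .$$
If $s_i=-2Kq^ia$ for all $i$, then $\mathsf{Sq}_j$ replaces $a$ by $a+q^j$ in this relation and adds $-K((a+q^j)^2-a^2)$ to $\mathrm{acc}$.

Both programs have $\rho$ rounds. Each round treats $l=1,\dots,L-1$ in turn, zeroing all $v$'s and $s$'s before each $l$.

*Start.* For $j=0,\dots,L-l-1$, run $\mathsf{Digit}(\mathsf{Sq}_j;\ v_l\leftarrow v_l+2Kq^j)$. Then write $v_l$ into the ring at level $l$. This chooses an integer $0\le a<q^{L-l}$, stores $2Ka$, and adds $-Ka^2$ to $\mathrm{acc}$.

*End.* Read a value $2Ka$ from the ring at level $l$ into $v_l$. For $j=0,\dots,L-l-1$, perform the following steps, at the start of which $v_{l+j}=2Kaq^j$.

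1. Copy $v_{l+j}$ upward, one level at a time, into $v_{L-1}$.
2. Run $\mathsf{Digit}(\mathsf{Sq}_j;\ \mathrm{acc}\leftarrow\mathrm{acc}+v_{L-1})$.
3. If $l+j<L-1$, zero $v_{l+j+1}$ and add $v_{l+j}$ to it $q$ times.

This chooses an integer $0\le a'<q^{L-l}$ and adds $2Kaa'-Ka'^2$ to $\mathrm{acc}$.

The program sizes, the number of registers outside the rings, and the codeword length $\lambda$ depend only on $L$. For a suitable $C_L$, we can therefore choose $\rho\equiv1\pmod\lambda$ with $\rho>\lambda$ and $\rho\ge R-C_L$, within the width allowed by Claim 6.

Use an idle loop to make each round take a number of edges congruent to $1$ modulo $\rho$. Between successive rounds, each ring then rotates by $\lambda$ modulo $\rho$. Since $\gcd(\lambda,\rho)=1$, Start writes each of the $\rho$ rotating slots exactly once, and End reads each exactly once. Consequently
$$\mathrm{acc}=-K\sum_{\text{slots}}(a-a')^2 .$$
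As $K\to\infty$, the matrix $Y$ tends to a permutation matrix of order
$$\prod_{l=1}^{L-1}q^{\rho(L-l)}=q^{\rho\binom L2},$$
whose effective rank equals its order. The programs take $O_L(\rho(q+\rho))$ edges. For fixed $R$ and $L$, we may thus take $q$ to be a power of two with $q=\Omega(n)$. Claim 6 with $\varphi=0$ gives the result. ∎

# Appendix C: Technical Lemmas

We use the following extension of Forster's bound [3], due to Razborov and Sherstov [10]. Let $A\ne0$ be a real matrix with $s$ entries, all but $h$ of which have absolute value at least $\gamma>0$. Then
$$\operatorname{sr}(A)\ge\frac{\gamma s}{\|A\|_{\mathrm{op}}\sqrt s+\gamma h}.\tag{8}$$
The first lemma uses this bound to pass from complex phases to real outputs.

**Lemma 1.** *Let $Y$ have entries of modulus one. For some $\varphi$, the matrix $A=\operatorname{Re}(e^{\mathrm i\varphi}Y)$ satisfies $\operatorname{er}(A)\ge\operatorname{er}(Y)/4$ and $\operatorname{sr}(A)\ge\operatorname{er}(Y)^{1/8}/4$.*

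*Proof.* Let $s$ be the number of entries, and put $\gamma=\operatorname{er}(Y)^{-1/8}\le1$. The matrices $Y$ and $\overline Y$ have the same singular values. By the triangle inequality for Schatten norms [5],
$$\|A\|_{\mathrm{op}}\le\|A\|_4\le\|Y\|_4=\gamma^2\sqrt s .$$
Choose $\varphi$ uniformly in $[0,2\pi]$. Adding $\pi/2$ to $\varphi$ replaces $\|A\|_2^2$ by $s-\|A\|_2^2$. Hence $\|A\|_2^2\ge s/2$ with probability at least $1/2$, and this event gives the first bound.

Each entry has absolute value below $\gamma$ with probability $\frac2\pi\arcsin\gamma\le\gamma$. By Markov's inequality, with probability at least $2/3$ there are at most $3\gamma s$ such entries. In that event, (8) gives $\operatorname{sr}(A)\ge1/(4\gamma)$. The two events intersect. ∎

The second lemma supplies the free sets of Appendix A. Its method, testing a vector against a polynomial that peaks at the last nonzero coordinate, is that of Borwein, Erdélyi and Kós [1].

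**Lemma 2.** *For integers $\nu,m\ge1$, there is a $2\nu$-free set $D\subseteq[m]$ with $|D|\ge\frac{\nu^2}4\ln(1+2m/\nu^2)$. If $m\le\nu^2/2$, then $[m]$ itself is $2\nu$-free.*

*Proof.* Put $\epsilon=2/\nu^2$, $d_1=1$ and $d_{i+1}=\lceil e^\epsilon d_i\rceil$. Let $D$ consist of those $d_i$ that are at most $m$. By induction,
$$d_i\le\frac{e^{i\epsilon}-1}{e^\epsilon-1}\le\frac{e^{i\epsilon}-1}\epsilon .$$
Hence $|D|\ge\max\{1,\lfloor\ln(1+\epsilon m)/\epsilon\rfloor\}\ge\ln(1+\epsilon m)/(2\epsilon)$. If $\epsilon m\le1$, then $e^\epsilon\le e^{1/(d+1)}\le(d+1)/d$ for every $1\le d<m$, so $D=[m]$.

It remains to show that $D$ is $2\nu$-free. The identity
$$F(\sin^2\omega)=\Big(\frac{\sin\nu\omega}{\nu\sin\omega}\Big)^4$$
defines a polynomial $F$ of degree $2\nu-2$. It satisfies $F(0)=1$, and $0\le F(x)\le1/(\nu^4x^2)$ on $(0,1]$.

Take a nonzero $\{-1,0,1\}$-vector supported on $D$, and let $d$ be the largest element of its support. The polynomial $G(a)=(a/d)F(1-a/d)$ has degree below $2\nu$, and $G(d)=1$. The $i$th element $a$ of $D$ below $d$ satisfies $a/d\le e^{-i\epsilon}$. Since $r/(1-r)^2$ increases on $(0,1)$,
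$$0\le G(a)\le\frac{e^{-i\epsilon}}{\nu^4(1-e^{-i\epsilon})^2}=\frac1{4\nu^4\sinh^2(i\epsilon/2)}\le\frac1{4i^2}.$$
These values sum to less than one, so the vector is not orthogonal to $G$. ∎
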